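# Parallel Hierarchical $(r,s)$ Nucleus Decomposition Below the Clique-Listing Bound for $s\ge\max\{2r,3\}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(r,s)$ nucleus decomposition ranks the $r$-cliques of a graph by their participation in $s$-cliques and arranges them in a hierarchy. For a graph with $m$ edges and arboricity $\alpha$, Shi, Dhulipala, and Shun compute it in $O(m\alpha^{s-2})$ expected work. This is also the worst-case number of $s$-cliques.

We lower this bound by a polynomial factor for all constants $r,s$ with $s\ge\max\{2r+1,4\}$. Our algorithm computes the exact core numbers and the full hierarchy in $O(m\alpha^{s-2-\delta})$ expected work, for a constant $\delta>0$. For $s=\max\{2r,3\}$, it takes $O(m^{s/2-\delta'})$ expected work for a constant $\delta'>0$, improving the previous worst case of $O(m^{s/2})$. In both cases the span is $O(\rho\log n+\log^2 n)$ with high probability, where $\rho$ is the peeling complexity, so no parallelism in the earlier span bound is given up. For the remaining pairs, which include the $k$-truss, our only gain for the exact problem is the removal of one term from the span.

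## 1 Introduction

The nucleus decomposition of Sarıyüce et al. [4] extends $k$-cores and $k$-trusses to larger cliques. It repeatedly removes the $r$-cliques that lie in the fewest surviving $s$-cliques. The outcome is a core number for each $r$-clique and a forest of nested dense subgraphs.

The main theorem of Shi, Dhulipala, and Shun [1] computes both in $O(m\alpha^{s-2})$ expected work and $O(k\log n+\rho\log n+\log^2 n)$ span with high probability (w.h.p.). Here $k$ is the largest core number and $\rho$ is the number of peeling rounds. A disjoint union of equal complete graphs can have $\Theta(m\alpha^{s-2})$ $s$-cliques, so no algorithm that visits them all can use less work.

Cliques can be counted faster than they can be listed, but peeling is adaptive. Each round needs the exact effect of the previous one, and the number of rounds is bounded only by the number of $r$-cliques. Recounting in every round is therefore too expensive. The hierarchy is a second obstacle, because it is defined by connectivity through the $s$-cliques that we want to avoid visiting.

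Our contributions, for constant $r$ and $s$, are as follows. The first three have $O(\rho\log n+\log^2 n)$ span w.h.p.

- For $s\ge\max\{2r+1,4\}$, we compute the exact decomposition and hierarchy in $O(m\alpha^{s-2-\delta})$ expected work. For fixed $r$, the saving $\delta>0$ grows linearly with $s$.
- For $s=\max\{2r,3\}$, we do so in $O(\min\{n^{s-\delta},m^{s/2-\delta'}\})$ expected work, for constants $\delta,\delta'>0$.
- For every $r<s$, we remove the $k\log n$ term from the span at $O(m\alpha^{s-2})$ expected work.
- For $s\ge\max\{r+2,4\}$, we obtain the $(\binom sr+\varepsilon)$-approximation of [1] in $O(m\alpha^{s-2-\delta}\log^2 n)$ expected work and $O(\log^3 n)$ span w.h.p.

The table gives examples for the exact problem. Its numerical exponents use the recent bound $\omega\le 9/4$ on the matrix multiplication exponent [17]. The existence of a polynomial saving does not depend on that bound.

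| $(r,s)$ | Work in [1] | Work in this paper |
|---|---|---|
| $(1,3)$ | $O(m\alpha)\subseteq O(m^{1.5})$ | $O(m^{1.449})$ |
| $(2,4)$ | $O(m\alpha^2)\subseteq O(m^{2})$ | $O(m^{1.934})$ |
| $(1,4)$ | $O(m\alpha^2)$ | $O(m\alpha^{1.626})$ |
| $(2,5)$ | $O(m\alpha^3)$ | $O(m\alpha^{2.626})$ |
| $(2,6)$ | $O(m\alpha^4)$ | $O(m\alpha^{3.251})$ |

The results are asymptotic, and we report no experiments.

## 2 Related Work

Sarıyüce and Pinar [5] gave a sequential hierarchy construction. Shi et al. computed the core numbers in parallel [2] and then the hierarchy [1]. Chen et al. [7] recently gave a parallel construction of a $k$-core hierarchy index. Zhang et al. [6] replace explicit enumeration by counting over an index of clique-search paths. We know of no earlier polynomial improvement on the worst-case work of [1] for the full exact decomposition.

Matrix multiplication has been used for the low levels of the truss decomposition [8] and for approximating trussness [9]. We use the vertex grouping of Nešetřil and Poljak [10] and the degree split of Alon, Yuster, and Zwick [11]. Dhulipala et al. [12] use matrix multiplication to maintain a global clique count under batches of updates.

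For $r\ge3$, the surviving $s$-cliques are hypercliques of an $r$-uniform hypergraph. Faster hyperclique counting is due to Fischer [13], Alman et al. [14], and, for uniformity three, Chan et al. [15]. We use a parallel form of the algorithm of Bringmann and Gorbachev [16].

Correcting a stale product from a log of updates is standard in dynamic algebraic algorithms [19]. Liu et al. [20] also avoid exact degree maintenance far from the peeling threshold, by sampling, for $k$-cores. Building a dendrogram by splitting a spanning tree at a weight appears in Wang et al. [21].

## 3 Preliminaries

**Model of Computation.** We measure work and span on a CRCW PRAM with $O(\log n)$-bit words. As in [1], $r<s$ are constants and $m=\Omega(n)$. Throughout,
$$q=\max\{r,2\}.$$

**Graph Notation and Definitions.** We call an $r$-clique a *face*, and write $n_r$ for the number of faces. For $c\ge1$, let $\mathcal F_c$ be the largest set of faces in which every member lies in at least $c$ $s$-cliques whose faces all belong to the set. The *core number* $\kappa(R)$ is the largest $c$ with $R\in\mathcal F_c$, or $0$ if there is none.

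The *weight* $w(S)$ of an $s$-clique is the least core number of its faces. The *$c$-nuclei* are the classes of $\mathcal F_c$ connected through $s$-cliques of weight at least $c$ [4]. The *hierarchy* is the inclusion forest of the distinct nuclei, with the faces as leaves. Each nucleus is labeled by its largest $c$.

During peeling, a face is *live* until it is removed, and an $s$-clique is live while all its faces are. Let $\deg(R)$ be the number of live $s$-cliques containing $R$. Starting from level $\ell=0$, a *round* sets $\ell\gets\max\{\ell,\min\deg\}$ and removes all live faces of degree at most $\ell$. These faces have core number $\ell$ [2, 4].

The *peeling complexity* $\rho$ counts the rounds when only faces of minimum degree are removed. Our rule takes at most $\rho$ rounds. Indeed, both processes pass through every $\mathcal F_c$, and between two such sets ours is never behind, by induction on the rounds.

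We order the vertices so that each $v$ has a set $N^+(v)$ of at most $a=O(\alpha)$ later neighbors, with $a\ge2$. Recall that $\alpha=O(\sqrt m)$. All core numbers are at most
$$K=a^{s-r}.$$
To see this, take the earliest vertex $v$ occurring in $\mathcal F_c$ and a face of $\mathcal F_c$ containing it. The $c$ cliques supporting that face lie in $\{v\}\cup N^+(v)$.

**Parallel Primitives.** The ordering takes $O(m)$ work and $O(\log^2n)$ span. For constant $c\ge2$, listing the $c$-cliques takes $O(m\alpha^{c-2})$ expected work and $O(\log^2n)$ span w.h.p. [3]. Hash tables, grouping by key, connectivity, and maximum spanning forests take linear expected work and $O(\log n)$ span w.h.p. [22–25].

We also need a batch *priority queue* with keys in $\{0,\ldots,K+1\}$. It supports changing keys, finding the minimum, and extracting all items up to a threshold. Keep the distinct keys in a parallel 2–3 tree [26], each with a doubling array of items. An item that moves leaves an obsolete entry, which is dropped when its array is read or discarded. This costs $O(\log K)$ amortized expected work per item and $O(\log n)$ span per batch w.h.p.

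The *$p$-wise product* of tensors $X_1,\ldots,X_p$ is
$$T[i_1,\ldots,i_p]=\sum_{x}\prod_{h=1}^pX_h[i_1,\ldots,i_{h-1},i_{h+1},\ldots,i_p,x].$$
Its *sides* are the sizes of the $p+1$ index ranges. The case $p=2$ is matrix multiplication.

**Lemma 1.** *For every $p\ge2$ there is $\gamma_p\in(0,1)$ such that a $p$-wise product of word-size integers with all sides $N$ takes $O(N^{p+1-\gamma_p})$ work and $O(\log N)$ span. Any positive $\gamma_2<3-\omega$ is admissible.*

The work bound is known [14, 16]. Appendix A verifies that logarithmic span is attainable. We fix $\gamma=\gamma_q$.

## 4 Overview of Contributions

We partition the $s$-cliques into small *cells* and count within them. When $s$ is large enough, one fast product finds everything that the removal of a single face destroys in a cell. We call this the *direct regime* (Section 5.1).

At the smallest values of $s$ in our range, a single removal leaves too few free vertices for a fast product. This *boundary regime* needs three further ideas.

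1. An oracle counts the live one-vertex extensions of a clique at any past time, in sublinear work (Section 5.2).
2. Losses between disjoint faces, which the oracle cannot aggregate, are buffered. Degrees are then known only approximately.
3. Faces near the peeling threshold are tracked exactly. We choose them so that tracking is cheap and no extra rounds are needed (Section 5.3).

Finally, the hierarchy is determined by when certain $(r+1)$-cliques lose their last live $s$-clique. We find these times by binary search over the history of the peeling (Section 5.4).

## 5 Nucleus Decomposition Hierarchy

**Our Algorithm.** A *cell* is a pair $C=(A,U)$ of disjoint vertex sets, where $|A|\le1$ and the vertex of $A$, if any, is adjacent to all of $U$. Put $d=|U|$ and $t=s-|A|$. The *cliques of $C$* are the $s$-cliques $S$ with $A\subseteq S\subseteq A\cup U$. The *faces of $C$* are the faces inside $A\cup U$. For a vertex set $Y$, write $\|Y\|=|Y\cap U|$.

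We assume that the $s$-cliques are partitioned among an explicit list $\mathcal L$ and a family of cells with a common value of $t$. Cells with $d<t$ are dropped. Each cell stores its adjacency matrix and a table of pointers to its faces, using $O(d^q)$ expected work. Each face stores the cells and listed cliques that contain it. The two regimes are:

- **Direct:** $|A|=1$ and $j=\lfloor(t-r)/(q+1)\rfloor\ge1$. Put $\delta_0=j\gamma$.
- **Boundary:** $t=r+q$. Put $\delta_0=\gamma/2$.

> **Algorithm 1.**
> 1. List the faces, set up the cells, and compute all degrees.
> 2. While a face is live:
>    - (a) Select the new level $\ell$ and the batch of faces of degree at most $\ell$.
>    - (b) Give these faces core number $\ell$ and distinct removal times.
>    - (c) Account for the destroyed $s$-cliques, in parallel over the affected cells and listed cliques.
> 3. Build a sparse weighted graph whose threshold components are the nuclei.
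> 4. Return its component forest.

Times are increasing positive integers. The removal time of $R$ is $\tau(R)$, which is $\infty$ until assigned. A clique is *live at time $z$* if all its faces have $\tau\ge z$. Let $N_z(Y)$ be the number of cliques of a given cell that contain $Y$ and are live at $z$.

Each destroyed $s$-clique is charged to its face with the least removal time. Thus removing $R$ causes a *loss* of $N_{\tau(R)}(R\cup R')$ to $R'$ in this cell. Once the times of a batch are assigned, all its losses can be computed independently. Losses from $\mathcal L$ are found by inspection, in $O(|\mathcal L|)$ total work.

### 5.1 Counting in a Cell

**Lemma 2.** *Let $X\subseteq U$ and $j\ge1$ satisfy $t-|X|\ge(q+1)j$. For a given time $z$, the values $N_z(Y)$ for all $X\subseteq Y\subseteq U$ with $|Y|\le t-j$ can be computed in $O(d^{t-|X|-j\gamma})$ work and $O(\log d)$ span.*

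*Proof.* Describe a clique containing $A\cup X$ by a tuple of its other $p=t-|X|$ vertices. Being a live clique is a product of $O(1)$ conditions: adjacency of each pair, and $\tau\ge z$ for each face. Each condition involves at most $q$ entries of the tuple.

Fix the first $p-(q+1)j$ entries, and split the rest into $q+1$ groups of $j$. Every condition misses some group. Set aside those that miss the last group. Summing the product of the others over the last group is a $q$-wise product with sides $d^j$. We then multiply in the conditions that were set aside.

Over all choices of the fixed entries, this takes $O(d^{p-j\gamma})$ work and gives $j!\,N_z(Y)$ for every $|Y|=t-j$. For smaller $Y$, sum over its supersets of size $t-j$ and divide by $\binom{t-|Y|}{j}$. ∎

The proof also allows $O(1)$ additional conditions, each on at most $q$ entries.

Taking $X=\emptyset$ gives the initial degrees in $O(d^{t-\delta_0})$ work per cell, with $j=1$ in the boundary regime.

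**The Direct Regime.** When $R$ is removed, apply Lemma 2 with $X=R\cap U$ and $z=\tau(R)$. This gives all losses caused by $R$, because $\|R\cup R'\|\le2r\le t-j$. At most $d^i$ faces have $\|R\|=i$, so the total work in the cell is $O(d^{t-j\gamma})$. There are $O(d^{2r})=O(d^{t-j})$ degree updates.

### 5.2 The Boundary Regime

Section 5.3 will mark some faces as *watched*. Marking is permanent. A face therefore has at most two *events*, its marking and its removal, and all events receive distinct times. A face is watched at time $z$ if it was marked before $z$.

For a $(t-1)$-set $Q\subseteq U$, the value $N_z(Q)$ counts the vertices $x\in U\setminus Q$ for which $A\cup Q\cup\{x\}$ is a clique live at $z$. For an $(r-1)$-set $Y\subseteq Q$, let $N_z(Q;Y)$ count those $x$ for which, in addition, $Y\cup\{x\}$ is watched at $z$.

**Lemma 3 (extension oracle).** *Let $t=r+q$. With $O(d^{t-\gamma/2})$ total expected work and $O(\log n)$ span per batch of events w.h.p., we can maintain a structure with the following property. For $|Q|=t-1$ and any time $z$ up to the present, it returns $N_z(Q)$ or $N_z(Q;Y)$ in $O(d^{1-\gamma/2})$ work and $O(\log d)$ span.*

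*Proof.* Let $L=\lceil d^{1-\gamma/2}\rceil$. For each $(r-1)$-set $T\subseteq A\cup U$, keep a time-ordered log of the events of the faces $T\cup\{x\}$, $x\in U\setminus T$. The log has at most $2d$ entries. The *checkpoints* of $T$ are time $0$ and the time just after every $L$-th entry.

At each checkpoint, tabulate both kinds of answers for all $Q\supseteq T\cap U$, and keep the table. Since $t-\|T\|\ge q+1$, Lemma 2 applies with $j=1$. Being watched is one more condition on $r$ vertices, and there are $O(1)$ choices for the positions of $Y$. The total work is
$$\sum_{i\le r-1}O\big(d^i\cdot(d/L)\cdot d^{t-i-\gamma}\big)=O(d^{t-\gamma/2}).$$
Each table depends only on event times, so all tables due in a batch can be built at once.

To answer a query, return $0$ unless $A\cup Q$ is a clique live at $z$. Otherwise, consider the $O(1)$ sets $T\subseteq A\cup Q$ of size $r-1$. Let $z_0\le z$ be the latest checkpoint of any of them, found by binary search. Its table holds the answer at time $z_0$.

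The clique $A\cup Q$ was also live at $z_0$. Hence the contribution of $x$ can differ between $z_0$ and $z$ only if some face $T\cup\{x\}$ had an event in $[z_0,z)$. By the choice of $z_0$, each of these logs has fewer than $L$ such events. Evaluate the contribution of each such $x$ at both times, in $O(1)$ work, and correct the tabulated value. To count $x$ once, use only its earliest event in the interval. ∎

**Near Losses.** Call two faces of a cell *near* if $\|R\cup R'\|\le t-1$, and *far* otherwise. For near faces,
$$N_z(R\cup R')=\frac1{t-\|R\cup R'\|}\sum_{\substack{(R\cup R')\cap U\subseteq Q\subseteq U\\ |Q|=t-1}}N_z(Q).$$
When $R$ is removed, we query $N_{\tau(R)}(Q)$ for every $(t-1)$-set $Q\supseteq R\cap U$. We distribute each answer to the $O(1)$ faces inside $A\cup Q$ according to this identity. Each $Q$ is queried $O(1)$ times overall, so the work is $O(d^{t-\gamma/2})$.

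**Far Losses.** Far pairs exist only if $r\ge2$. In that case $q=r$ and $t=2r$, and far pairs are disjoint faces inside $U$. Their union determines the $s$-clique, so a far loss is $0$ or $1$.

Each cell appends its removed faces $R\subseteq U$ to a buffer. Whenever the buffer holds at least $B=\lceil\sqrt d\rceil$ faces, the oldest $B$ are *flushed*. A flush computes their total far loss to every currently live face $R'\subseteq U$.

Write $R'=\{y_1,\ldots,y_r\}$. Since $R'$ is still live, all conditions on $R'$ alone held at every earlier time and can be omitted. Every other condition for $A\cup R\cup R'$ to be an $s$-clique live at $\tau(R)$ involves $R$ and at most $r-1$ of the $y_i$. The sum over the $B$ faces is therefore an $r$-wise product with outer sides $d$ and inner side $B$.

Cutting this product into cubes of side $B$ gives $O(d^rB^{1-\gamma})$ work. There are at most $d^r/B$ flushes. Their total work is $O(d^{2r}B^{-\gamma})=O(d^{t-\gamma/2})$, and they cause $O(d^{t-1/2})$ updates. All flushes of a round run in parallel.

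### 5.3 Selecting the Next Batch

If there are no far pairs, all degrees are exact and one priority queue selects the batch. Suppose now that far pairs exist.

For each live face $R$, let $g(R)$ be its initial degree minus its near losses, its flushed far losses, and its losses from $\mathcal L$. Let $e(R)$ be the sum of $B$ over the cells with $R\subseteq U$, or $1$ if there are none. Between rounds,
$$g(R)-e(R)\le\deg(R)\le g(R).\tag{1}$$

For a watched live face $R'$, we also keep its far loss from each buffer and the sum of these losses. This gives $\deg(R')$ exactly. When $R'$ is marked, we initialize these values by scanning the buffers in $O(e(R'))$ work.

In each round, a cell first performs its flushes. If there is at least one, every face buffered in an earlier round is gone, and the cell resets its stored buffer losses to zero.

Next, consider each face $R$ of the current batch that remains in the buffer. For each $(r-1)$-set $Y\subseteq U\setminus R$, query $N_{\tau(R)}(R\cup Y;Y)$. If the answer is positive, scan all $x\in U$ to find the watched faces $Y\cup\{x\}$ that suffer a far loss from $R$. Record each such loss once, and call it a *hit*. There are $O(d^{t-1})$ queries in the cell overall, and at most $r$ scans per hit.

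It remains to choose which faces to watch. The errors $e(R)$ may differ greatly, so a single threshold could mark faces with small error far too early. We process the errors from large to small.

Fix $\varepsilon>0$. Let $\Lambda=\lceil a^\varepsilon\rceil$, and let $J=O(1)$ be the least integer with $\Lambda^J\ge K$. The *class* of $R$ is the largest $i\le J$ with $\Lambda^i\le e(R)$. Let $h(R)=\deg(R)$ for watched faces and $h(R)=g(R)$ otherwise. Minima below range over live faces.

> **Select.** For $i=J,J-1,\ldots,0$:
> - Set $\theta\gets\min\{K,\max\{\ell,\min h\}\}$.
> - Mark every unwatched live face of class $i$ with $g(R)-e(R)\le\theta$.
>
> Then set $\ell\gets\max\{\ell,\min h\}$ and return the live faces with $h(R)\le\ell$.

This uses one priority queue for $h$ and one per class for $g-e$, with keys clipped to $[0,K+1]$. Its span is $O(\log n)$ w.h.p.

**Lemma 4.** *Let $\ell^*=\max\{\ell,\min\deg\}$. Select returns the level $\ell^*$ and exactly the live faces of degree at most $\ell^*$. Every face that it marks satisfies $\deg(R)\le\ell^*+(\Lambda+1)e(R)$.*

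*Proof.* We have $h\ge\deg$ and $\ell^*\le K$, so $\theta\ge\ell^*$ in every pass. By (1), each face of degree at most $\ell^*$ is watched at the end. This proves the first claim.

We next show that $\theta\le\ell^*+\Lambda^{i+1}$ in pass $i$. For $i=J$, this follows from $\theta\le K$. For $i<J$, take a face $R_0$ of minimum degree. If its class exceeds $i$, it is already watched and $h(R_0)\le\ell^*$. Otherwise $h(R_0)\le\ell^*+e(R_0)<\ell^*+\Lambda^{i+1}$.

A face marked in pass $i$ has $e(R)\ge\Lambda^i$. Hence $\deg(R)\le\theta+e(R)\le\ell^*+(\Lambda+1)e(R)$. ∎

**Lemma 5.** *A face $R$ receives at most $(\Lambda+3)e(R)$ hits.*

*Proof.* Suppose that $R$ is marked in a round of level $\ell^*$ and removed in round $i$. If it was marked before round $i$, it survived the selection in round $i-1$, so its degree then exceeded $\ell^*$. Distinct hits destroy distinct $s$-cliques containing $R$. By Lemma 4, there are at most $(\Lambda+1)e(R)$ hits before round $i-1$.

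In any one round, a cell issues these queries for fewer than $B$ removed faces, and each hits $R$ at most once. Rounds $i-1$ and $i$ therefore add at most $2e(R)$ hits. ∎

### 5.4 Building the Hierarchy

A *connector* of a cell is an $(r+1)$-clique $P$ with $A\subseteq P\subseteq A\cup U$. Its weight is the largest $w(S)$ over cliques $S\supseteq P$ of the cell, or $0$ if there is none.

Form a weighted graph $H$ on the faces. For each connector and each listed $s$-clique of positive weight, join its faces by a path of edges of that weight. Let $H_{\ge c}$ consist of the edges of weight at least $c$.

**Lemma 6.** *For $c\ge1$, the $c$-nuclei are the components of $H_{\ge c}$ with more than one vertex.*

*Proof.* Every edge of $H_{\ge c}$ joins two faces of an $s$-clique of weight at least $c$.

Conversely, let $w(S)\ge c$. If $S$ is listed, its faces are connected in $H_{\ge c}$ by construction. Otherwise, all connectors of its cell inside $S$ have weight at least $c$, and they cover the faces of $S$. Any one of them can be changed into any other by exchanging vertices outside $A$ one at a time. Consecutive connectors in this sequence share a face, so the faces of $S$ are again connected. ∎

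For each level $c$ that occurs, record its first removal time $z_c$. An $s$-clique has weight at least $c$ exactly when it is live at $z_c$. We can therefore find the weight of $P$ by binary search, with $O(\log K)$ tests of the form $N_{z_c}(P)>0$.

- In the direct regime, $\|P\|=r$. One test for each of the at most $d^r$ connectors costs $O(d^{t-j\gamma})$ work in total, by Lemma 2.
- In the boundary regime, $\|P\|\le r+1\le t-1$. We query the oracle on all $(t-1)$-supersets of $P\cap U$. One test for every connector uses $O(d^{t-1})$ queries in total.

Thus each cell finds its connector weights in $O(d^{t-\delta_0}\log K)$ work and $O(\log^2n)$ span.

**Lemma 7.** *Let $H$ be a graph of polynomial size with integer edge weights in $[1,n^{O(1)}]$. Let $W(v)$ be the largest weight at $v$, or $0$ if $v$ is isolated. The inclusion forest of the distinct nontrivial components of the graphs $H_{\ge c}$ can be built in $O(|V(H)|+|E(H)|+\sum_v\log(1+W(v)))$ expected work and $O(\log^2n)$ span w.h.p.*

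*Proof.* Replace $H$ by a maximum spanning forest $F$, which has the same components at every threshold.

A recursive call receives the edges of $F$ in a range of weights, with all heavier edges contracted, and only the vertices incident to them. If the range is a single value $c$, it creates one node labeled $c$ for each component. These nodes correspond exactly to the components of $F_{\ge c}$ that are not components of $F_{\ge c+1}$.

Otherwise, split the range and compute the components of the heavier part. Recurse in parallel on the heavier part and on the lighter part with these components contracted. Each call returns the parent and the root of each of its input vertices. On return, replace each contracted vertex by the root of its heavier component. Apart from recursion, a call takes linear expected work.

Split first at $2,4,8,\ldots$, in that order, and then bisect each range $[2^i,2^{i+1})$. An edge of weight $c$ takes part in $O(\log(1+c))$ calls, and the depth is $O(\log n)$. For the work bound, root $F$ and charge each edge to its child endpoint. ∎

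### 5.5 Theoretical Efficiency

**Lemma 8.** *Suppose the cells and $\mathcal L$ are given and either regime applies. Let $M=\sum_Cd$, $D=\max_Cd$, and $\mu=\max\{a,D\}$. For every constant $\eta>0$, Algorithm 1 computes the core numbers and hierarchy in*
$$O\big(\mu^\eta\,(MD^{t-1-\delta_0}+|\mathcal L|+m\alpha^{q-2})\big)$$
*expected work and $O(\rho\log n+\log^2n)$ span w.h.p.*

*Proof.* Sections 5.1–5.3 maintain the stated degree information, and Lemma 4 shows that each round removes the correct batch. Lemmas 6 and 7 give the hierarchy.

Apart from marking and scans for hits, each cell takes $O(d^{t-\delta_0})$ work during peeling. These costs sum to $O(MD^{t-1-\delta_0})$.

Marking and hits occur only when $t=2r$ and $r\ge2$. The errors of the faces that lie inside some $U$ sum to $O(\sum_Cd^{r+1/2})$. By Lemma 5, the scans take
$$O\Big(\Lambda D\sum_Cd^{r+1/2}\Big)=O(\Lambda MD^{r+1/2})=O(\Lambda MD^{t-3/2})$$
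work. This is $O(\Lambda MD^{t-1-\delta_0})$ because $\delta_0<1/2$. Marking adds at most this amount plus $O(n_r)$.

There are $n_r=O(m\alpha^{q-2})$ faces and at most $n_r$ rounds. Priority queues, connector searches, and Lemma 7 contribute a factor of $O(\log K)$. Taking $\varepsilon=\eta/2$ proves the work bound.

A round has a constant number of stages: selection, event logging, table construction, flushes, queries and scans, and aggregation by face. Each has $O(\log n)$ span w.h.p. and touches only affected cells. Setup and hierarchy construction have $O(\log^2n)$ span w.h.p. ∎

**Theorem 1.** *Let $1\le r<s$ be constants, $q=\max\{r,2\}$, and $\gamma=\gamma_q$ as in Lemma 1. The exact $(r,s)$ core numbers and nucleus hierarchy can be computed in $O(\rho\log n+\log^2n)$ span w.h.p., with each of the following bounds on expected work.*

*(a) If $s\ge\max\{2r+1,4\}$, the work is $O(m\alpha^{s-2-\delta})$ for every constant*
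$$0<\delta<\gamma\cdot\max\Big\{\frac12,\Big\lfloor\frac{s-r-1}{q+1}\Big\rfloor\Big\}.$$

*(b) If $s=\max\{2r,3\}$, then for every constant $0<\delta<\gamma/2$ the work is*
$$O\Big(\min\Big\{n^{s-\delta},\ m^{\frac s2-\frac{\delta(s-2)}{4s-4-2\delta}}\Big\}\Big).$$

*(c) For all $r<s$, the work is $O(m\alpha^{s-2})$.*

*Proof.* (a) Use the cells $(\{v\},N^+(v))$ and an empty list. Each $s$-clique belongs to the cell of its earliest vertex. Here $t=s-1\ge r+q$, so one of the regimes applies, and $\delta_0$ is the stated upper limit for $\delta$. We have $M\le m$, $D\le a$, and $q-2\le s-2-\delta_0$. Apply Lemma 8 with $\eta=\delta_0-\delta$.

(b) Here $s=r+q$. The single cell $(\emptyset,V)$ is in the boundary regime and gives the bound in $n$.

For the bound in $m$, let $U$ consist of the vertices with more than $\Delta$ neighbors, so $|U|\le2m/\Delta$. Use the cell $(\emptyset,U)$, and list all other $s$-cliques. To do so, examine the $(s-1)$-subsets of the neighborhood of each vertex outside $U$, and keep a clique only at its first vertex outside $U$. This takes $O(m\Delta^{s-2})$ expected work.

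Set $\Delta=m^{(s-1-\delta_0)/(2s-2-\delta_0)}$. Then $m\Delta^{s-2}$ and $(m/\Delta)^{s-\delta_0}$ both equal $m^{f(\delta_0)}$, where
$$f(x)=\frac s2-\frac{x(s-2)}{4s-4-2x}.$$
The term $m\alpha^{q-2}=O(m^{(s-1)/2})$ is smaller. Since $f$ is strictly decreasing and $\delta<\delta_0$, a small enough $\eta$ proves the claim.

(c) The algorithm of [2] computes the core numbers in $O(m\alpha^{s-2})$ expected work and $O(\rho\log n+\log^2n)$ span w.h.p. List all $s$-cliques, form $H$, and apply Lemma 7. Here $W(R)\le\kappa(R)$, which is at most the initial degree of $R$. These degrees sum to $O(m\alpha^{s-2})$. ∎

**Comparison to Prior Work.** Part (a) improves the work of [1] by a factor of $\alpha^\delta$. For $r\le2$ and $\omega\le9/4$, the exponent of $\alpha$ falls from $s-2$ to $3s/4+O(1)$. Part (b) improves the worst case in $n$ or $m$, although $O(m\alpha^{s-2})$ remains better at small arboricity. The term removed in part (c) can dominate the earlier bound: a complete graph has $\rho=1$ and $k=\binom{n-r}{s-r}$.

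We have used the connectivity of [4]. Algorithm 1 of [1] instead joins two faces at level $\min\{\kappa(R),\kappa(R')\}$ whenever they share any $s$-clique. Theorem 1 also holds for that convention. Listed cliques are handled explicitly, and Lemma 2 at time $0$ finds all near pairs that share a clique. (In the direct regime all pairs are near.)

For far pairs, run Borůvka's maximum spanning forest algorithm in each cell. Rank the faces by core number, and order pairs by their lower rank and then their higher rank. Each face needs its highest-ranked partner in another component. Cut the ranking into blocks of $B$ faces. For each block, each bit position of the component labels, and each bit value, run a flush product at time $0$ on the faces of the block with that bit value. These counts identify the best block for every face, which we then scan. The $O(\log d)$ phases take $O(d^{t-\gamma/2}\log^2d)$ work and $O(\log^2n)$ span, within Lemma 8.

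## 6 Approximate Nucleus Decomposition

The approximate peeling of [1], which follows Ghaffari et al. [27], has few rounds. We can therefore recount in every round, and this covers more pairs $(r,s)$. An approximate hierarchy is defined by using the estimates in place of $\kappa$.

**Theorem 2.** *Let $s\ge\max\{r+2,4\}$, $j=\lfloor(s-1)/(q+1)\rfloor$, and $\varepsilon>0$ be constants. Estimates between $\kappa(R)$ and $(\binom sr+\varepsilon)\kappa(R)$ for all faces, together with their hierarchy, can be computed in $O(m\alpha^{s-2-j\gamma}\log^2n)$ expected work and $O(\log^3n)$ span w.h.p.*

*Proof.* Use the cells $(\{v\},N^+(v))$. Since $j\ge1$ and $r\le t-j$, Lemma 2 with $X=\emptyset$ gives all live degrees and all connector counts in $O(m\alpha^{s-2-j\gamma})$ work.

Let $b=\binom sr$, and choose $\eta>0$ with $(b+\eta)(1+\eta)\le b+\varepsilon$. First remove the faces of degree zero, with estimate $0$. In phase $i=0,1,\ldots$, put $\lambda=(1+\eta)^i$. Repeat the following $O(\log n)$ times: recount, and remove all faces of degree at most $(b+\eta)\lambda$, with that threshold as their estimate.

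No face of $\mathcal F_c$ is removed while the threshold is below $c$. Each estimate is therefore at least the core number.

Let $Z$ be the set of live faces with core number at most $\lambda$. Charge every live $s$-clique with a face in $Z$ to its first face in the exact peeling order. That face is in $Z$ and receives at most $\lambda$ charges. The degrees in $Z$ thus sum to at most $b\lambda|Z|$, so at most a $b/(b+\eta)$ fraction of $Z$ survives a repetition. Hence $Z$ is empty after the phase.

It follows that a face removed in phase $i$ has core number at least $\lambda/(1+\eta)$, and that $O(\log K)$ phases suffice. The counts at the start of each phase give the connector weights. Lemmas 6 and 7, with phases as levels, complete the construction. ∎

## 7 Conclusion

For $s\ge\max\{2r,3\}$, the exact nucleus hierarchy can be computed in polynomially less work than the worst-case number of $s$-cliques, with no increase in the span bound. We have not obtained such a saving for $r\ge2$ and $s<2r$, which includes $(2,3)$ and $(3,4)$. There, a checkpoint has too few free vertices for Lemma 2. We also leave open a saving in terms of arboricity when $s=\max\{2r,3\}$.

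## Appendix A: Proof of Lemma 1

Notation in this appendix is local. For $p=2$, use a recursive bilinear algorithm over the rationals and clear denominators. It has logarithmic depth and uses $O(1)$-word integers. The same holds for Coppersmith's algorithm [18], which multiplies $N\times N^{1/6}$ by $N^{1/6}\times N$ matrices in $O(N^{2+\eta})$ work for any fixed $\eta>0$.

For $p\ge3$, we follow the hashing-by-windows construction of Bringmann and Gorbachev [16], with unoptimized parameters. Assume the lemma for $p-1$ with exponent $\beta\le1/2$. Call the product of all sides the *volume*. By tiling, a $(p-1)$-wise product of volume $V$ with all sides at least $x$ takes $O(V/x^\beta)$ work.

For an integer $h$, let $g=\lfloor\beta h/16\rfloor$, $P=2^g$, and $N=2^{6h}$. We need sets $I_1,\ldots,I_P\subseteq[6h]$ of size $h$ with $|I_w\setminus I_{w'}|\ge h/4$ for $w\ne w'$.

A random binary $h\times g$ Toeplitz matrix maps each nonzero vector to a uniform vector, which has weight below $h/4$ with probability at most $e^{-h/8}$. So some such matrix generates a code of size $P$ and distance at least $h/4$. Exhaustive search finds one in $O(N)$ work and $O(h)$ span. Map each codeword $c$ to $\{2i-c_i:i\in[h]\}$.

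For $z\in\{0,1\}^{6h}$, let $b_{z,w}=z|_{I_w}$ and $j_{z,w}=(w,z|_{[6h]\setminus I_w})$. The map $(z,w)\mapsto(b_{z,w},j_{z,w})$ is a bijection onto $\{0,1\}^h\times([P]\times\{0,1\}^{5h})$. We tabulate it.

Consider a $p$-wise product with the following indices:

- The first is $(f,b)\in[P]\times\{0,1\}^h$.
- The second is $j\in[P]\times\{0,1\}^{5h}$.
- The third index $y$, the other outer indices $u$, and the inner index $\ell$ range over $[N]$.

Its volume is $V=P^2N^p$. Suppressing $u$ and $\ell$, write the summand as $X(f,b,j)\,Y(f,b,y)\,Z(j,y)\,W$. Each factor of $W$ misses one coordinate of $u$.

First compute
$$G(f,z,y)=\sum_{w'}X(f,b_{z,w'},j_{z,w'})\,Y(f,b_{z,w'},y).$$
For fixed $(f,u,\ell)$, collecting terms by $b_{z,w'}$ makes this an $N\times2^h$ by $2^h\times N$ matrix product. With $\eta=\beta/192$, the total work is $O(PN^{p+\eta})=O(V/\sqrt P)$.

Next compute $\sum_\ell G(f,z,y)\,Z(j_{z,w},y)\,W$ for every target $(f,z,w,y,u)$. For fixed $(z,y)$, this is a $(p-1)$-wise product with outer indices $(f,w,u)$, since $G$ misses $w$ and $Z$ misses $f$. The total work is $O(V/P^\beta)$.

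The terms with $w'=w$ give the required output, so it remains to subtract those with $w'\ne w$. Fix $f$, $j_{z,w}$, $w'$, and the bits of $z$ in $I_w\cap I_{w'}$. This fixes $b_{z,w'}$. Let $x$ denote the remaining bits of $z$, of which there are at least $h/4$. Now $X$ misses $y$ and $YZ$ misses $x$, so the correction is a $(p-1)$-wise product with outer indices $(x,y,u)$. These products have total volume at most $PV$. They take $O(PV/2^{\beta h/4})=O(V/P)$ work.

The whole computation takes $O(V/P^\beta)$ work, in a constant number of stages of span $O(\log N)$. Tile a general product with this shape, choosing the largest $h$ for which $N$ does not exceed its side. Since $P=\Theta(N^{\beta/96})$, we may take $\gamma_p=\beta^2/96$. ∎

## References

1. J. Shi, L. Dhulipala, J. Shun. Parallel algorithms for hierarchical nucleus decomposition. arXiv:2306.08623.
2. J. Shi, L. Dhulipala, J. Shun. Theoretically and practically efficient parallel nucleus decomposition. arXiv:2111.10980.
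3. J. Shi, L. Dhulipala, J. Shun. Parallel clique counting and peeling algorithms. arXiv:2002.10047.
4. A. E. Sarıyüce, C. Seshadhri, A. Pinar, Ü. V. Çatalyürek. Finding the hierarchy of dense subgraphs using nucleus decompositions. arXiv:1411.3312.
5. A. E. Sarıyüce, A. Pinar. Fast hierarchy construction for dense subgraphs. arXiv:1610.01961.
6. W. Zhang, Z. Yang, D. Wen, Y. Ding, W. Zhang, X. Lin. Nucleus decomposition revisited: An efficient counting-based approach. SIGMOD 2026.
7. I. Chen, H. Yi, A. Sharma, G. Chacko, T. Warnow. Improved methods for k-core community search. arXiv:2609.17822.
8. P. Burkhardt, V. Faber, D. G. Harris. Bounds and algorithms for graph trusses. arXiv:1806.05523.
9. A. Conte, R. Grossi, A. Marino, L. Versari. Efficient estimation of graph trussness. arXiv:2010.00967.
10. J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. Comment. Math. Univ. Carolin., 1985.
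11. N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. Algorithmica, 1997.
12. L. Dhulipala, Q. C. Liu, J. Shun, S. Yu. Parallel batch-dynamic k-clique counting. arXiv:2003.13585.
13. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880.
14. J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082.
15. T. M. Chan, R. Itakura, Z. Ma, Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.
16. K. Bringmann, E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.
17. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
18. D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Comput., 1982.
19. P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. FOCS 2004.
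20. Y. Liu, X. Dong, Y. Gu, Y. Sun. Parallel k-core decomposition: Theory and practice. arXiv:2502.08042.
21. Y. Wang, S. Yu, Y. Gu, J. Shun. Fast parallel algorithms for Euclidean minimum spanning tree and hierarchical spatial clustering. SIGMOD 2021.
22. J. Gil, Y. Matias, U. Vishkin. Towards a theory of nearly constant time parallel algorithms. FOCS 1991.
23. Y. Gu, J. Shun, Y. Sun, G. E. Blelloch. A top-down parallel semisort. SPAA 2015.
24. H. Gazit. An optimal randomized parallel algorithm for finding connected components in a graph. SIAM J. Comput., 1991.
25. S. Pettie, V. Ramachandran. A randomized time-work optimal parallel algorithm for finding a minimum spanning forest. SIAM J. Comput., 2002.
26. W. Paul, U. Vishkin, H. Wagener. Parallel dictionaries on 2–3 trees. ICALP 1983.
27. M. Ghaffari, S. Lattanzi, S. Mitrović. Improved parallel algorithms for density-based network clustering. ICML 2019.
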